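# The Forward-Pass Complexity of Curvature Adaptation with Sample-Wise Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

A forward pass on a mini-batch produces one loss per sample, but zeroth-order (ZO) optimizers usually keep only the average. We determine what the discarded losses are worth. Consider a convex problem in dimension $d$ with condition number $\kappa$, whose gradient second moments are comparable to its Hessian. Each batch of $B$ samples receives $k$ forward passes. We prove that the optimal number of passes for accuracy $\varepsilon$ is, up to logarithmic factors,
$$\frac{d^2}{B\varepsilon}+\min\Big\{\frac{\kappa d^2}{B\varepsilon},\ \frac{d^3}{\iota}\Big\},\qquad \iota=\begin{cases}Bk&\text{with sample-wise losses,}\\ B+k&\text{with averaged losses.}\end{cases}$$
Batch size and batch reuse multiply when the individual losses are kept, and only add when they are averaged. A method built on sample-wise second moments attains the first rate. The lower bounds hold for all adaptive randomized methods, already on Gaussian least squares.

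## 1 Introduction

Adaptive optimizers learn the geometry of a problem while solving it. AdaGrad (Duchi et al., 2011) and natural gradient descent (Amari, 1998) obtain this geometry from second moments of gradients. When those moments approximate the Hessian, preconditioning removes the dependence on the condition number.

A ZO method must obtain the same information from loss values. HiZOO (Zhao et al., 2025) spends a third forward pass on it. SWIZO (Anonymous, 2027) observes that the usual two passes already give one finite difference per sample, and builds a diagonal preconditioner from their squares. Its authors ask whether curvature adaptation can be obtained without extra evaluations. Their analysis treats the preconditioner as an arbitrary bounded matrix. It therefore does not say what learning the curvature costs, or whether sample-wise losses reduce that cost.

In this work, we answer both questions for general, full-matrix curvature. Our contributions are as follows:

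- We show that learning the gradient second-moment matrix to within a constant factor takes $\widetilde\Theta(d^3/(Bk))$ passes with sample-wise losses and $\widetilde\Theta(d^3/k)$ with averaged losses.
- We determine the complexity of optimization under both kinds of feedback, jointly in $d,\kappa,\varepsilon,B$ and $k$. Sample-wise losses can save a factor of order $\min\{B,k\}$, and no more.
- We introduce a lower-bound argument that tracks the low-curvature directions a method has probed. Each new direction costs Fisher information of order $d^2$. Beating isotropic ZO-SGD requires order $d$ such directions.

## 2 Related Work

**Zeroth-order optimization.** Shamir (2013) and Duchi et al. (2015) established minimax rates for stochastic ZO optimization in a known geometry. Yue et al. (2023) gave upper bounds that depend on the Hessian spectrum. MeZO (Malladi et al., 2023) shares one perturbation across a batch, as our model does. A recent study of ZO batch sizes (arXiv:2612.24408) analyzes this estimator without proving a lower bound for it. Wishart matrices give lower bounds for exact gradients (Braverman et al., 2020) and exact values (Dorn et al., 2026). There, $O(d^2)$ values identify the quadratic, whereas our stochastic bounds reach $d^3$.

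**Adaptive and curvature-aware zeroth-order optimization.** Dbouk et al. (2026) and Balsubramani (2026) examine how little coordinate-wise information ordinary ZO second moments carry. Yu et al. (2023) obtain asymptotically optimal Hessian-dependent rates under one-point noise. We measure the cost of learning the geometry, which such asymptotics hide.

**Sample-wise feedback and covariance sketching.** Derivative-free Gauss–Newton methods use individual residuals on a fixed dataset (Cartis & Roberts, 2019). Huebotter et al. (2026) compare per-sample and per-batch feedback for gradient estimation. The closest statistical result is that of Azizyan et al. (2018), who estimate a covariance from an independent random $m$-dimensional projection of each sample and identify a loss of $d^2/m^2$ in sample size. Our projections are shared by a batch, and our lower bounds allow them to be adaptive.

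Several tools are borrowed: recursive preconditioning (Kamath et al., 2019), robust matrix averaging (Minsker, 2018), Stein's Hessian estimator (Balasubramanian & Ghadimi, 2022), Fisher information bounds for quantized messages (Barnes et al., 2020), and the van Trees argument (Gill & Levit, 1995).

## 3 Methods

The objective is $\mathcal L(\theta)=\mathbb E f(\theta;\xi)$ on $\mathbb R^d$. In each *step*, a method receives $B$ fresh independent samples and makes $k\ge2$ *forward passes* on them. A pass evaluates all $B$ losses at one parameter vector. This vector may depend on all earlier reports, including those from the same batch.

With **sample-wise feedback**, a pass reports all $B$ losses. With **averaged feedback**, it reports only their mean $\widehat{\mathcal L}$. Reported numbers are rounded to the nearest point of $2^{-p}\mathbb Z\cap[-2^p,2^p]$. We count passes and write $m=\lfloor k/2\rfloor$.

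### 3.1 Estimation of second moments

Let $A$ be the current preconditioner, and let $Z\in\mathbb R^{d\times m}$ have standard Gaussian columns $z_j$. One step provides
$$\delta_{ij}=\frac{f(\mu Az_j;\xi_i)-f(-\mu Az_j;\xi_i)}{2\mu},\qquad Y=\frac1B\sum_{i=1}^B\delta_i\delta_i^\top\in\mathbb R^{m\times m}.$$
Let $Y'$ be an independent copy of $Y$, computed with new samples and new directions. Our estimator is
$$S=\frac{Z(Y-Y')Z^\top}{m(m+1)}.\tag{1}$$
For $m=1$, the diagonal of $ZYZ^\top$ is the SWIZO statistic. Subtracting $Y'$ removes its common offset. For $m>1$, the matrix $Y$ also contains products across different perturbations, so $2m$ passes yield order $m^2$ measurements.

Averaged feedback admits two substitutes. The *paired estimator* probes two batches with the same $Z$ and obtains the mean difference vectors $\bar\delta$ and $\bar\delta'$. It uses (1) with $Y=\frac B2(\bar\delta-\bar\delta')(\bar\delta-\bar\delta')^\top$. The *Hessian estimator* uses one batch and independent standard Gaussian vectors $z_j,z_j'$:
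$$S=\frac dm\sum_{j=1}^m\Big(\widehat{\mathcal L}\big(Az_j/\sqrt d\big)-\widehat{\mathcal L}\big(Az'_j/\sqrt d\big)\Big)z_jz_j^\top.\tag{2}$$

### 3.2 Robust averaging and damping

Let $\chi$ be the constant in Assumption 1 below. Apply $\psi(x)=\operatorname{sign}(x)\ln(1+|x|+x^2/2)$ to symmetric matrices spectrally. Given independent estimates $S_1,\dots,S_t$, set
$$\Sigma=\frac1{t\vartheta}\sum_{i=1}^t\psi(\vartheta S_i),\qquad A\leftarrow A\,(\chi\Sigma+I/3)^{-1/2}.\tag{3}$$
The damping term absorbs the estimation error. If the damped matrix is not positive definite, the method aborts and returns zero.

### 3.3 Overall procedure

Put $K=2\chi^2+1$. The remaining parameters are specified in Appendix A.

> **Algorithm 1: ZO-SGD with a learned preconditioner**
>
> 1. Set $A=\kappa^{-1/2}I$.
> 2. Apply (3) with fresh estimates $\lceil\log_2\kappa\rceil$ times.
> 3. Record $\widehat H=(AA^\top)^{-1}$ and replace $A$ by $\sqrt K A$.
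> 4. Starting from $\theta_1=0$, run $T$ updates $\theta_{t+1}=\theta_t-\frac{\eta_t}{m}\sum_j\bar\delta_jAz_j$. Here $\bar\delta_j$ is the batch-mean central difference at $\theta_t$ along $Az_j$.
> 5. Return a weighted average of the iterates, or zero if its norm exceeds $2\sqrt{2\chi}$.

Skipping lines 1–3 and taking $A=I$ gives isotropic ZO-SGD.

### 3.4 Convergence analysis

Fix a constant $\chi\ge100$. Constants $c,C>0$ depend only on $\chi$. A problem comes with an unknown matrix $H$ satisfying $I\preceq H\preceq\kappa I$.

**Assumption 1 (Second moments).** *For all $u$ and $\theta$,*
$$\big(\mathbb E\langle u,\nabla f(\theta;\xi)\rangle^4\big)^{1/2}\le\chi(1+\|\theta\|_H^2)\|u\|_H^2,\qquad \operatorname{Cov}\nabla f(0;\xi)\succeq H/\chi.$$
*Also, $\mathbb Ef(0;\xi)^2\le\chi$, and $\nabla f(\cdot;\xi)$ is $\Lambda_\xi$-Lipschitz with $\mathbb E\Lambda_\xi^2\le\chi(\kappa d)^2$.*

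The last two conditions serve only to control numerical errors.

**Assumption 2 (Second moments describe curvature).** *We have $H/\chi\preceq\nabla^2\mathcal L\preceq\chi H$ everywhere, and $\mathcal L(0)-\min\mathcal L\le1$.*

A method *learns the geometry* if it outputs $\widehat H$ with $H\preceq\widehat H\preceq KH$. It *reaches accuracy $\varepsilon$* if its output satisfies $\mathbb E\mathcal L(\widehat\theta)-\min\mathcal L\le\varepsilon$.

**Theorem 1.** *Let $1\le B\le d$, $2\le k\le d$ and $0<\varepsilon\le1/3$. Put $\ell=\ln(d\kappa/\varepsilon)$ and suppose $p\ge C\ell$.*

*(a) Under Assumption 1, Algorithm 1 learns the geometry with probability at least $1-\varepsilon$. It uses at most $C\ell^2d^3/(Bk)$ passes with sample-wise feedback, or $C\ell^2d^3/k$ with averaged feedback.*

*(b) Under Assumptions 1 and 2, either Algorithm 1 or isotropic ZO-SGD reaches accuracy $\varepsilon$ with*
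$$N\le C\Big(\frac{d^2}{B\varepsilon}+\min\Big\{\frac{\kappa d^2}{B\varepsilon},\frac{\ell^2d^3}{\iota}\Big\}\Big)$$
*passes. Here $\iota=Bk$ for sample-wise feedback and $\iota=B+k$ for averaged feedback.*

The proof is in Appendix A.

**Theorem 2.** *Let $d\ge C$, $1\le B\le d$, $2\le k\le d/500$ and $p\ge1$. Consider any adaptive randomized method using $N$ passes.*

*(a) Suppose $\kappa\ge650K$ and the method learns the geometry with probability at least $2/3$ on every problem satisfying Assumption 1. Then $N\ge cd^3/(Bk)$ with sample-wise feedback, and $N\ge cd^3/k$ with averaged feedback.*

*(b) Suppose $\varepsilon\le10^{-3}$ and the method reaches accuracy $\varepsilon$ on every Gaussian least-squares problem satisfying Assumptions 1 and 2. Then*
$$N\ge c\Big(\frac{d^2}{B\varepsilon}+\min\Big\{\frac{\kappa d^2}{B\varepsilon},\frac{d^3}{\iota}\Big\}\Big).$$
*Here $\iota=Bk$ for sample-wise feedback and $\iota=p^2(B+k)$ for averaged feedback.*

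*Except for the averaged case of (b), these bounds also hold for exact real-valued reports.*

The proof is in Appendix B. At precision $p=\Theta(\ell)$, the two theorems match up to logarithmic factors.

## 4 Results

Table 1 summarizes the rates. We omit logarithmic factors in this section.

**Table 1: Optimal numbers of forward passes.**

| Task | Averaged losses | Sample-wise losses |
|---|---|---|
| Learn the geometry (Assumption 1) | $d^3/k$ | $d^3/(Bk)$ |
| Optimize with $H$ known | $d^2/(B\varepsilon)$ | $d^2/(B\varepsilon)$ |
| Optimize with $H$ unknown and $\kappa\ge d$ | $\dfrac{d^2}{B\varepsilon}+\dfrac{d^3}{B+k}$ | $\dfrac{d^2}{B\varepsilon}+\dfrac{d^3}{Bk}$ |

**Two passes per batch.** Sample-wise losses make second moments $B$ times cheaper to learn, which supports the premise of SWIZO. For optimization under Assumption 2, however, they give no worst-case gain when $k=2$. Estimator (2) recovers the same geometry from averaged losses at the same cost.

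**More passes per batch.** The gain in optimization comes from the off-diagonal entries of $Y$. For $\kappa\ge d$ and fixed $\varepsilon$, it is of order $\min\{B,k\}$. For example, $B=k=\sqrt d$ requires $d^2$ passes with sample-wise losses and $d^{5/2}$ with averaged losses.

**When adaptation pays.** If $\kappa/\varepsilon\le d/k$, isotropic ZO-SGD is optimal to within a constant, even among methods that see every loss. For $\kappa\ge d$, sample-wise adaptation costs no more than knowing $H$ exactly when $\varepsilon\lesssim k/d$.

## 5 Conclusion

We determined the number of forward passes needed to adapt to unknown curvature. Sample-wise second moments give a near-optimal method once products across perturbations are included. The results are worst-case statements about full-matrix geometry, and Algorithm 1 stores $O(d^2)$ numbers. Problems with known axis-aligned structure can be easier. We have not removed the finite-precision condition from the averaged case of Theorem 2(b).

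## A Proof of Theorem 1

Write $H_A=A^\top HA$. Under the substitution $\theta\mapsto A\theta$, the displayed inequalities in Assumption 1, and Assumption 2, hold with $H_A$ in place of $H$. We first analyze line 2 with exact losses and exact directional derivatives, and then bound the numerical errors.

*Proof.* **One update of the preconditioner.** Suppose $H_A\preceq I$, as is true initially. By Lemmas 1 and 2, each estimator has a mean $V$ with $H_A/\chi\preceq V\preceq\chi H_A$. It also satisfies $\|\mathbb ES^2\|\le v$, with the following values.

| Estimator | $V$ in the current coordinates | $v$ |
|---|---|---|
| Sample-wise | gradient second moment at zero | $Cd^3/(Bm^2)$ |
| Paired | gradient covariance at zero | $Cd^3/m^2$ |
| Hessian (under Assumption 2) | an average of Hessians | $Cd^3/(Bm)$ |

For the paired estimator, apply Lemma 1 with batch size one to $\sqrt{B/2}$ times the difference of two batch gradients. Its directional fourth moments are bounded because it is a normalized sum of independent centered vectors.

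Minsker (2018, Theorem 3.1) shows that the average in (3) satisfies
$$\mathbb P(\|\Sigma-V\|\ge s)\le2d\exp(-t\vartheta s+t\vartheta^2v/2).$$
Take $s=1/(12\chi)$, $\vartheta=s/v$ and $t=\lceil Cv\ell\rceil$. Allowing a further numerical error of $s$, we have $\|\Sigma-V\|\le1/(6\chi)$. The matrix $W=\chi\Sigma+I/3$ then satisfies
$$H_A\preceq W\preceq\chi^2H_A+I/2.$$
The update therefore preserves $H_A\preceq I$, and
$$\|H_{A_{\rm new}}^{-1}\|\le\chi^2+\tfrac12\|H_A^{-1}\|.$$

Initially $\|H_A^{-1}\|\le\kappa$. After line 2 we thus have $I/K\preceq H_A\preceq I$, which means $H\preceq\widehat H\preceq KH$. For a large enough constant in $t$, the total failure probability is at most $c\varepsilon/\kappa$, with $c$ as small as desired.

Each estimate takes at most four steps, so line 2 uses at most $Ckv\ell^2$ passes. For the three estimators, this is $C\ell^2d^3$ divided by $Bk$, $k$ and $B$, respectively. This proves (a) in exact arithmetic. Under Assumption 2, the better averaged estimator has denominator $\max\{B,k\}\ge(B+k)/2$.

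**Optimization.** After line 3, $I\preceq H_A\preceq KI$. Lemma 3 gives error $\varepsilon/2$ with $Cd^2/(B\varepsilon)$ passes. With $A=I$, it gives the same error with $C\kappa d^2/(B\varepsilon)$ passes.

Assumption 2 implies $\|\theta_*\|^2\le2\chi$ for the minimizer $\theta_*$. Any point rejected in line 5 thus has error above one, and replacing it by zero helps. Every returned point has error at most $C\kappa$, so the failure events contribute at most $\varepsilon/2$.

**Numerical errors.** Set $\mu=2^{-p/2}$. Let "poly" denote a fixed polynomial in $d\kappa/\varepsilon$. First ignore the cap $2^p$ on reports.

Until a failure occurs, $\|A\|\le C$. A central difference along $w$ differs from the directional derivative by at most $2^{-p/2}(1+\Lambda_\xi\|w\|^2)$. Each $S$ therefore changes by at most $2^{-p/2}\mathrm{poly}$ in expected Frobenius norm. Since $\psi$ is 1-Lipschitz, its matrix extension is 1-Lipschitz in that norm. For $p\ge C\ell$, Markov's inequality gives the allowance for $\Sigma$ used above.

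The error in each gradient estimate has conditional second moment at most $\zeta^2=2^{-p}\mathrm{poly}$, which Lemma 3 permits. That lemma also bounds the second moments of the iterates. Hence every evaluated loss has expected absolute value at most poly, and the cap is reached with probability at most $2^{-p}\mathrm{poly}$. We include this among the failure events. ∎

**Lemma 1.** *Let $B,m\le d$. Let $g_1,\dots,g_B$ be independent copies of a vector $g$ with $\mathbb E\langle u,g\rangle^4\le1$ for every unit vector $u$. If $\delta_i=Z^\top g_i$, then (1) satisfies*
$$\mathbb ES=\mathbb Egg^\top,\qquad \|\mathbb ES^2\|\le\frac{Cd^3}{Bm^2}.$$

*Proof.* Put $M=B^{-1}\sum_i g_ig_i^\top$, $V=\mathbb EM$ and $\tau=\operatorname{tr}V$. Then $Y=Z^\top MZ$. Gaussian fourth moments give
$$\mathbb EZYZ^\top=m(m+1)V+m\tau I,\qquad \mathbb EZY'Z^\top=m\tau I,$$
which proves the first claim.

The moment assumption gives $\mathbb EM^2\preceq(1+d/B)I$ and $\operatorname{Var}(\operatorname{tr}M)\le d^2/B$. Consequently $\mathbb E\|M\|_F^2\le2d^2/B$, and every entry of $Y-\tau I$ has second moment at most $5d^2/B$.

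Fix a unit vector $u$. By independence, $\mathbb E\|(Y'-\tau I)Z^\top u\|^2\le5m^2d^2/B$. Coordinate $j$ of $(Y-\tau I)Z^\top u$ equals
$$(Y_{jj}-\tau)\,z_j^\top u+z_j^\top Mw_j,\qquad w_j=\sum_{l\ne j}z_lz_l^\top u.$$
Gaussian hypercontractivity states that $\|P\|_4\le3^{r/2}\|P\|_2$ for a polynomial $P$ of degree $r$. Applied conditionally on $M$, together with Cauchy–Schwarz, it bounds the second moment of the first term by $Cd^2/B$. The second term has second moment
$$\mathbb Ew_j^\top M^2w_j\le(1+d/B)(m-1)(d+m)\le4md^2/B.$$
Thus $\mathbb E\|(Y-Y')Z^\top u\|^2\le Cm^2d^2/B$.

Given both batches, this vector has polynomial coordinates of degree at most three in $(Z,Z')$, where $Z'$ denotes the directions used for $Y'$. Also $\mathbb E\|Z\|^4\le Cd^2$. Conditional Cauchy–Schwarz and hypercontractivity give $\mathbb E\|Su\|^2\le Cm^{-4}\cdot d\cdot m^2d^2/B$. ∎

**Lemma 2.** *Under Assumptions 1 and 2, with $H_A\preceq I$, estimator (2) has mean $\mathbb E[A^\top\nabla^2\mathcal L(Az/\sqrt d)A]$. Moreover, $\|\mathbb ES^2\|\le Cd^3/(Bm)$.*

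*Proof.* Put $\phi(z)=d\,\widehat{\mathcal L}(Az/\sqrt d)$. Given the batch, the matrices $(\phi(z_j)-\phi(z_j'))z_jz_j^\top$ are independent with mean $M=\mathbb E_z[\phi(z)(zz^\top-I)]$. Averaging over the batch and integrating by parts twice gives the stated mean.

In the current coordinates, Assumption 1 bounds the squared norm of the population gradient at $x$ by $C(1+\|x\|^2)$. Each coordinate of the batch-gradient noise has squared $L^4$ norm at most $C(1+\|x\|^2)/B$. Hence $\mathbb E\|\nabla\phi\|^4\le Cd^4/B^2$.

The Gaussian $L^4$ Poincaré inequality gives $\mathbb E(\phi(z)-\phi(z'))^4\le C\,\mathbb E\|\nabla\phi\|^4$. By Cauchy–Schwarz, the second moment of each of the $m$ matrices has norm at most $Cd^3/B$. Bessel's inequality gives $\mathbb E\|M\|_F^2\le2\,\mathbb E\operatorname{Var}_z\phi\le Cd^2/B$. Therefore $\|\mathbb ES^2\|\le Cd^3/(Bm)+Cd^2/B$, and $m\le d$ finishes the proof. ∎

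**Lemma 3.** *Under Assumptions 1 and 2, suppose $I\preceq H_A\preceq\kappa'I$. Suppose the numerical error in each gradient estimate has conditional second moment at most $\zeta^2\le1$. Set $s_0=C\kappa'd^2/(mB)$ and $\eta_t=2\chi/(t+s_0)$. Then the average of $T$ iterates with weights proportional to $t+s_0-1$ has expected error at most $2s_0/T+4\chi\zeta^2$.*

*Proof.* Work in the preconditioned coordinates. Write $\Delta_t=\mathcal L(\theta_t)-\min\mathcal L$ and $E_t=\mathbb E\|\theta_t-\theta_*\|^2$. Assumption 2 gives $\|\theta_t-\theta_*\|_{H_A}^2\le2\chi\Delta_t$ and $\|\theta_t\|_{H_A}^2\le4\chi(1+\Delta_t)$.

The exact estimate is $ZZ^\top\bar g/m$, where $\bar g$ is the batch gradient. It is unbiased, with conditional second moment
$$\frac{d+m+1}{m}\,\mathbb E\|\bar g\|^2\le\frac{C\kappa'd^2}{mB}(1+\Delta_t).$$
Choose the constant in $s_0$ so that the second moment, including numerical error, is at most $s_0(1+\Delta_t)/(4\chi)$.

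Expand the squared distance after one update. The bias contributes at most $2\eta_t\zeta\sqrt{2\chi\Delta_t}\le\eta_t\Delta_t/2+4\chi\eta_t\zeta^2$. With $s=t+s_0$, strong convexity gives
$$E_{t+1}\le\Big(1-\frac2s\Big)E_t-\frac{2\chi}{s}\big(\mathbb E\Delta_t-4\chi\zeta^2\big)+\frac{\chi s_0}{s^2}.$$
In particular, $E_t\le C$. Multiplying by $s(s-1)$, summing, and using $E_1\le2\chi$ yields
$$\sum_{t\le T}(t+s_0-1)\big(\mathbb E\Delta_t-4\chi\zeta^2\big)\le s_0(s_0+T).$$
The weights sum to at least $T(s_0+T)/2$. Convexity completes the proof. ∎

## B Proof of Theorem 2

We attach auxiliary observations to a run of the method. They record the low-curvature directions it probes, and we bound Fisher information only outside those directions. Throughout, $o(1)$ denotes a quantity bounded by a polynomial in $d$ times $e^{-cd}$.

**Hard instances.** Let $n=\lfloor d/2\rfloor$ and $1\le\lambda\le d$. Draw $X\in\mathbb R^{d\times n}$ with independent standard Gaussian entries. Independently, draw $b$ from the product density $\pi$ with factors proportional to $\cos^2(\pi\sqrt d\,b_j)$ on $|b_j|\le1/(2\sqrt d)$. Then $\|b\|\le1/2$, and direct calculation gives $\mathbb E\|\nabla\ln\pi(b)\|^2\le40d^2$. Set
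$$H=I+\frac\lambda nXX^\top,\qquad \Omega=\begin{pmatrix}H&b\\b^\top&1\end{pmatrix}\succeq\frac12\begin{pmatrix}H&0\\0&1\end{pmatrix}.\tag{4}$$
A sample is $\xi=(a,y)\sim\mathcal N(0,\Omega)$, and its *residual* at $\theta$ is $a^\top\theta-y$.

The event $\mathcal G=\{\|X\|\le3\sqrt n\}$ has probability $1-o(1)$. On this event, $H\preceq(1+9\lambda)I$.

For part (a), the loss is the residual itself, which satisfies Assumption 1. For part (b), it is the squared residual. In that case $\nabla^2\mathcal L=2H$, $\theta_*=H^{-1}b$ and $\operatorname{Cov}\nabla f(0)=4(H+bb^\top)$. Gaussian eighth moments give the fourth-moment condition with constant $8\sqrt{105}<100$. The remaining conditions follow from $\mathbb Ey^4=3$, $\Lambda_\xi=2\|a\|^2$ and $\mathcal L(0)=1$.

We analyze two channels:

- The *residual channel* reports all $B$ residuals exactly. It can simulate sample-wise feedback for either loss. Put $\iota=Bk$.
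- The *rounded channel* reports the rounded mean squared residual. Put $\iota=Cp^2(B+k)$.

Exact averaged feedback for the linear loss is, after multiplication by $\sqrt B$, the residual channel with batch size one.

**Audits.** Maintain a subspace $U$, initially zero, and let $P$ project onto $U^\perp$. For a unit vector $e\perp U$, define
$$r(e)=\frac{\operatorname{dist}(X^\top e,\ X^\top U)}{\sqrt n},\qquad w(e)=\exp\Big(\frac n4\Big(\frac12-r(e)\Big)\Big).$$

To *audit* a subspace $Q$, draw either a null symbol or a unit vector $e\in PQ$. The null symbol has weight one. The unit vectors have weight density $w$ with respect to the uniform probability measure on the sphere of $PQ$. If a vector is drawn, add it to $U$ and draw again. The audit is complete when the null symbol is drawn or $PQ=\{0\}$.

Before each report, audit the span $Q$ of the queries on the current batch, including the pending query. We allow up to $n$ further audits, of lines determined by the method's output. Halt the whole experiment if $\dim U$ reaches $h_0=\lfloor n/4\rfloor$. Let $h$ be the final dimension of $U$. The method never sees the audits.

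**Scores.** Condition on the method's random seed. Index all reports and audit draws by $s$. Let $q_s$ be the conditional density of observation $s$ given the earlier observations and $(X,b)$. Let $P_s$ be the projector just before that observation. Define
$$\mathcal M_X=\sum_sP_s\nabla_X\ln q_s,\qquad \mathcal M_b=\sum_sP_s\nabla_b\ln q_s.$$
Here $P_s\nabla_X$ means differentiation in $P_sX$ with $(I-P_s)X$ fixed. Both sums are martingales given $(X,b)$.

Whenever audits are used, we assume $N\le d^3$, since otherwise the bound being proved is immediate.

*Proof of (a).* Take $\lambda=72K$, so that $1+9\lambda\le\kappa$. The matrix $H$ has eigenvalue one with multiplicity at least $n$. If the method succeeds, the $n$ lowest orthonormal eigenvectors $z_i$ of $\widehat H$ therefore satisfy $z_i^\top Hz_i\le K$. Audit their spans in turn.

Suppose the experiment does not halt. Outside the exceptional event of Lemma 4, the final projector satisfies $\|Pz_i\|^2\le1/2$ for every $i$. This forces $\dim U\ge n/2>h_0$, a contradiction.

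Hence $\mathbb P(h=h_0)\ge2/3-o(1)$, and Lemma 7 gives $N\iota\ge cd^3$. Taking batch sizes $B$ and one in the residual channel proves the two claims. ∎

*Proof of (b).* First suppose $\kappa\ge10$, and take $\lambda=\min\{(\kappa-1)/9,d\}$. Suppose $N\le cd^3/\iota$ with $c$ small. By Lemma 7, the event $\mathcal E=\mathcal G\cap\{h<h_0\}$ has probability at least $2/3$.

Let $R$ project onto $(U+\operatorname{range}X)^\perp$. Its rank is at least $3d/8$. Since $RH^{-1}=R$,
$$\mathcal L(\widehat\theta)-\min\mathcal L=\|\widehat\theta-H^{-1}b\|_H^2\ge\|R(\widehat\theta-b)\|^2.$$

For fixed $X$ and a fixed transcript, neither $R$ nor $\mathcal E$ nor $\widehat\theta$ depends on $b$. Also $RP_s=R$ for every $s$, and the prior density vanishes on its boundary. Integration by parts in $b$ gives
$$\frac d4\le\mathbb E[\mathbf 1_{\mathcal E}\operatorname{tr}R]=\mathbb E\Big[\mathbf 1_{\mathcal E}\big\langle R(\widehat\theta-b),\ \nabla\ln\pi(b)+\mathcal M_b\big\rangle\Big].$$
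The two score terms are orthogonal in $L^2$. Cauchy–Schwarz and Lemma 6 yield
$$\frac{d^2}{16}\le\varepsilon\Big(40d^2+\frac{576NB}{\lambda}+o(1)\Big).$$
Since $\varepsilon\le10^{-3}$, it follows that $N\ge c\lambda d^2/(B\varepsilon)$.

Either $\lambda\ge\kappa/10$, or $\lambda=d$ and $\lambda d^2/(B\varepsilon)\ge d^3/\iota$. In all cases,
$$N\ge c\min\Big\{\frac{\kappa d^2}{B\varepsilon},\frac{d^3}{\iota}\Big\}.$$

Finally, repeat the integration by parts with $H=I$, $R=I$ and no audits. Lemma 5, equation (6) below and $\Omega\succeq I/2$ give $\mathbb E\|\mathcal M_b\|^2\le16NB$, without any restriction on $N$. Thus $N\ge cd^2/(B\varepsilon)$. This supplies the first term and also covers $\kappa<10$. ∎

**Lemma 4 (Audits find the flat directions).** *With probability $1-o(1)$, every completed audit ends with*
$$z^\top Hz\ge\frac\lambda{36}\|Pz\|^2\qquad\text{for all }z\in Q.\tag{5}$$
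*Moreover, if $r_j$ is the value of $r$ at the $j$th drawn vector, then $\mathbb E\sum_{j\le h}r_j^2\le0.36\,\mathbb Eh+o(1)$.*

*Proof.* On $\mathcal G$, the function $r$ is 3-Lipschitz in $e$. Suppose a unit vector in $PQ$ has $r<1/6$. Then $r\le1/3$ on the cap of radius $1/18$ around it. This cap has measure at least $37^{-k}$, because the sphere has a $1/18$-net of at most $37^k$ points.

Since $k\le n/200$, the null symbol then has probability at most $37^ke^{-n/24}\le e^{-n/50}$. There are at most $N+n+h_0$ draws. With probability $1-o(1)$, every completed audit therefore has $r\ge1/6$ on the sphere of $PQ$. For $z\in Q$, this gives
$$\|X^\top z\|\ge\operatorname{dist}(X^\top Pz,X^\top U)\ge\frac{\sqrt n}{6}\|Pz\|,$$
which proves (5).

The normalizing constant of each draw is at least one. Vectors with $r>0.6$ thus contribute at most $\sup_{r>0.6}r^2e^{n(1/2-r)/4}\le e^{-n/40}$ per draw to the expected sum. ∎

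**Lemma 5 (Information in one batch).** *Fix $(X,b)$ and the history before a batch, and let $\theta_1,\dots,\theta_k$ be the queries on that batch. The score of report $j$ with respect to $\Omega$ has the form $\Omega^{-1/2}\Gamma_j\Omega^{-1/2}$, where $\Gamma_j$ is symmetric and*
$$\operatorname{range}\Gamma_j\subseteq\Omega^{1/2}\operatorname{span}\{(\theta_l,-1):l\le j\}.$$
*For both channels and every fixed vector $u$,*
$$\sum_j\mathbb E\|\Gamma_j\|_F^2\le k\iota,\qquad \sum_j\mathbb E\|\Gamma_ju\|^2\le kB\|u\|^2.$$

*Proof.* Write the batch as $\Omega^{1/2}\Xi$, where $\Xi$ is a standard Gaussian $(d+1)\times B$ matrix. The score of the full batch is $\frac12\Omega^{-1/2}(\Xi\Xi^\top-BI)\Omega^{-1/2}$. The score of a statistic is the conditional expectation of the full score. Thus the $\Gamma_j$ are the increments of the martingale
$$\Gamma^{(j)}=\tfrac12\,\mathbb E[\Xi\Xi^\top-BI\mid\text{first }j\text{ reports}].$$
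A fixed sequence of reports determines the queries and constrains only the projection of $\Xi$ onto the stated subspace. This proves the range claim. Since martingale increments are orthogonal, it remains to bound $\Gamma^{(k)}$.

*Residual channel.* Apply Gram–Schmidt to the vectors $\Omega^{1/2}(\theta_j,-1)$. Omit dependent queries and append extra ones at the end, which can only increase the quantities being bounded. We obtain predictable orthonormal vectors $v_1,\dots,v_k$. The vectors $g_j=\Xi^\top v_j$ are independent $\mathcal N(0,I_B)$.

In this basis, $2\Gamma^{(k)}$ has entries $\langle g_j,g_l\rangle-B\mathbf 1_{j=l}$. Hence
$$\mathbb E\|\Gamma^{(k)}\|_F^2=Bk(k+1)/4\le Bk^2.$$
Put $c_j=v_j^\top u$. The $j$th increment of $2\Gamma^{(j)}u$ has conditional second moment
$$c_j^2\sum_{l<j}\|g_l\|^2+\Big\|\sum_{l<j}c_lg_l\Big\|^2+2Bc_j^2.$$
The coefficients are predictable and satisfy $\sum_jc_j^2\le\|u\|^2$. After summing and taking expectations, the three terms are at most $kB\|u\|^2$, $kB\|u\|^2$ and $2B\|u\|^2$. This proves the second bound.

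*Rounded channel.* These reports are functions of the residual reports for the same queries. The second bound therefore follows from conditional Jensen.

For the first, consider a sequence of reports with probability $e^{-L}$. For symmetric $D$ with $\|D\|_F=1$ and $0<s\le1/4$, the chi-square moment generating function gives
$$\ln\mathbb E\,e^{s\langle D,\Xi\Xi^\top-BI\rangle}\le2Bs^2.$$
Conditioning on the sequence and applying Jensen gives $2\|\Gamma^{(k)}\|_F\le2Bs+L/s$. Optimizing over $s$ yields $\|\Gamma^{(k)}\|_F^2\le2BL+16L^2$.

There are at most $e^{3pk}$ sequences, so $\mathbb P(L>3pk+x)\le e^{-x}$. It follows that $\mathbb E\|\Gamma^{(k)}\|_F^2\le C(Bpk+p^2k^2)\le k\iota$. ∎

**Lemma 6 (Information outside $U$).** *The projected scores satisfy*
$$\mathbb E\|\mathcal M_X\|_F^2\le\frac n{16}\mathbb Eh+\frac{576N\iota}{n}+o(1),\qquad \mathbb E\|\mathcal M_b\|^2\le\frac{576NB}{\lambda}+o(1).$$

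*Proof.* We sum the second moments of the increments.

An audit draw has no score in $b$. As a function of $PX$, the quantity $\ln w(e)$ is $\sqrt n/4$-Lipschitz. The score of a draw is the gradient of its log-weight minus the mean of that gradient. Its second moment is therefore at most $n/16$ times the probability of drawing a vector. All draws together contribute at most $n\,\mathbb Eh/16$.

For a report, put $J=(I_d\ \ 0)$ and $u=\Omega^{-1/2}(0,\dots,0,1)^\top$. The chain rule gives
$$\nabla_X\ln q_s=\frac{2\lambda}{n}J\Omega^{-1/2}\Gamma_j\Omega^{-1/2}J^\top X,\qquad \nabla_b\ln q_s=2J\Omega^{-1/2}\Gamma_ju.\tag{6}$$
By (4), $\|\Omega^{-1/2}J^\top X\|^2\le2n/\lambda$ and $\|u\|^2\le2$.

If $v\in\operatorname{range}\Gamma_j$, then $J\Omega^{-1/2}v\in Q$. When (5) holds, (4) therefore gives $\|P_sJ\Omega^{-1/2}v\|^2\le72\|v\|^2/\lambda$. Consequently,
$$\|P_s\nabla_X\ln q_s\|_F^2\le\frac{576}{n}\|\Gamma_j\|_F^2,\qquad \|P_s\nabla_b\ln q_s\|^2\le\frac{288}{\lambda}\|\Gamma_ju\|^2.$$
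Now apply Lemma 5 to each of the $N/k$ batches. Halting only removes terms.

It remains to bound the contribution when (5) fails. Each $\Gamma^{(j)}$ is a conditional expectation of $(\Xi\Xi^\top-BI)/2$, so the scores in (6) have fourth moments polynomial in $d$. By Lemma 4 and Cauchy–Schwarz, the contribution is $o(1)$. ∎

**Lemma 7 (Few directions are found).** *We have $\mathbb Eh\le CN\iota/n^2+o(1)$. In particular, $\mathbb P(h=h_0)\le CN\iota/d^3+o(1)$.*

*Proof.* Let $e_j$ be the $j$th drawn vector. Let $\Pi_j$ project $\mathbb R^n$ onto the orthogonal complement of $X^\top e_1,\dots,X^\top e_{j-1}$. Then $\operatorname{tr}\Pi_j\ge3n/4$ and $\|\Pi_jX^\top e_j\|^2=nr_j^2$.

Fix a transcript ending with this draw, and let $L_j$ be its density. We integrate by parts in the Gaussian vector $x=X^\top e_j$, holding $(I-e_je_j^\top)X$ fixed. This leaves $\Pi_j$ unchanged, as well as $X^\top U$ at every draw in the transcript. Thus $L_j$ is bounded and locally Lipschitz in $x$, and
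$$\int\big(\operatorname{tr}\Pi_j-\|\Pi_jx\|^2\big)L_j\,d\gamma(x)=-\int\langle\Pi_jx,\nabla_x\ln L_j\rangle L_j\,d\gamma(x),\tag{7}$$
where $\gamma$ is the standard Gaussian measure. Lemmas 4 and 6 show that both sides are integrable over transcripts.

Up to and including draw $j$, we have $P_se_j=e_j$. Afterwards, $P_se_j=0$. Therefore $\nabla_x\ln L_j=\mathcal M_X^\top e_j$, and a single martingale controls all the identities (7).

The vectors $e_j$ are orthonormal. Integrating (7) over transcripts and the remaining parameters, and summing over $j$, gives
$$\frac{3n}{4}\mathbb Eh-n\,\mathbb E\sum_{j\le h}r_j^2\le-\mathbb E\sum_{j\le h}\langle\Pi_jX^\top e_j,\mathcal M_X^\top e_j\rangle\le\frac n2\,\mathbb E\sum_{j\le h}r_j^2+\frac12\mathbb E\|\mathcal M_X\|_F^2.$$
Substituting Lemmas 4 and 6 yields
$$\Big(\frac34-0.54-\frac1{32}\Big)n\,\mathbb Eh\le\frac{288N\iota}{n}+o(1).$$
The coefficient on the left exceeds $1/6$, which proves the first claim. The second follows from Markov's inequality. ∎
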